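# One Bit of Memory Suffices for Learning Automatic Classes from Fat Text

Claude

*Autonomous unpublished manuscript*

**Abstract**

A text is fat if each of its data occurs infinitely often. Jain, Luo and Stephan showed that every automatic class satisfying Angluin's tell-tale condition can be learnt from fat texts by an automatic learner which stores, besides its conjecture, a word as long as the longest datum seen. They also showed that the conjecture alone is not always enough when the hypothesis space is prescribed. We ask how much has to be stored and show that the answer is one bit, for every learnable automatic class and every automatic hypothesis space. The learner can be taken to be conservative. It follows that iterative learners need only two indices per language. The bit can be dropped if every infinite descending chain in the class has empty intersection. In general, it is undecidable whether the bit is needed.

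*Key words:* Inductive Inference, Automatic Structures, Iterative Learning, Fat Text

## 1. Introduction

In Gold's model of language learning [6], a learner reads the elements of an unknown language one after another and has to converge to an index of that language. An *iterative* learner [20] computes each conjecture from the previous conjecture and the current datum. One may also give it a long-term memory of bounded size [5, 10]. The effect of such a bound depends on the hypothesis space. If each language has infinitely many indices, the learner can hide its memory in the choice of an index. If each language has only one index, such padding is impossible. Lange and Zeugmann [13] and Moelius and Zilles [15] showed that forbidding padding restricts iterative learners.

Jain, Luo and Stephan [8] introduced a version of this model in which the class, the hypothesis space and the update function of the learner are all given by finite automata. Such automatic learners fail on some classes which satisfy Angluin's tell-tale condition [1], because they have to forget data. The situation is different for *fat texts* [17], in which every datum recurs infinitely often. For these, the following results were obtained.

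- Every automatic class satisfying the tell-tale condition has an automatic learner which uses the given indexing and whose memory is bounded by the length of the longest datum seen, plus a constant [8, Theorem 28].
- This memory can be moved into the conjecture, at the price of infinitely many indices for each language [8, Corollary 30].
- Some learnable automatic class has no iterative learner with a one-one class preserving hypothesis space [8, Theorem 31].

Later work considered other remedies for forgetting, namely feedback queries [3], additional work tapes [4] and other patterns of repetition [7]. Recently Kleinberg, Mehrotra, Saberi and Velegkas [11] returned to learners which remember only their last guess. To our knowledge, the first result above has remained the best memory bound for fat texts and a prescribed hypothesis space.

These results leave a gap between no memory and memory of unbounded length. We therefore ask: *how much must a learner on fat text remember, apart from the language which it currently conjectures?* One might expect the answer to be unbounded. Before settling on a language, the learner has to check a tell-tale set. This set may be exponentially large in the length of the index, and the learner has to keep track of its progress.

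In Section 3 we show that one bit suffices (Theorem 10). The learner is automatic and conservative, and it works with any prescribed automatic hypothesis space. Consequently, two indices per language suffice for iterative learning (Corollary 12). Both bounds are optimal by the third result above.

The proof takes from [8, Theorem 28] the idea of approaching the characteristic function of the target lexicographically from below. The new step is to store the progress of this search in the conjecture itself. Only the branching points of the tree of characteristic functions matter, and these can be matched injectively with languages of the class. For finite trees such a matching is familiar from Patricia tries [16]. Here the tree is infinite and the matching has to be automatic. To obtain a conservative learner, we also arrange that a language used only for storage has already been refuted by the data.

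In Section 4 we show that the bit can be needed only if some infinite descending chain of languages has a common element (Theorem 16). In Section 5 we show that there is no decidable exact criterion: the question whether the bit can be dropped is $\Pi^0_2$-hard (Theorem 22). In contrast, learnability itself is decidable [8, Corollary 10].

## 2. Preliminaries

We follow the notation of [8]. Languages are subsets of $\Sigma^*$ for a finite alphabet $\Sigma$, the empty string is $\varepsilon$, and $\subset$ denotes proper inclusion. Let $z_0,z_1,\ldots$ list $\Sigma^*$ in length-lexicographic order. The characteristic function $\mathrm{CF}_L$ is the infinite binary string with $\mathrm{CF}_L(n)=1$ iff $z_n\in L$. We write $u\sqsubseteq v$ if $u$ is a prefix of $v$, and $u\sqsubset v$ if it is a proper prefix. All classes are non-empty.

**Definition 1.** A relation on strings is *automatic* iff a finite automaton recognises it when reading all arguments synchronously, with the shorter ones padded. A partial function is automatic iff its graph is. An indexing $\{L_\alpha:\alpha\in I\}$ is automatic iff $I$ is regular and $\{(\alpha,x):\alpha\in I,\ x\in L_\alpha\}$ is automatic. A class is automatic iff it has such an indexing. An indexing is *one-one* iff distinct indices denote distinct languages.

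Tuples of strings are coded as single strings by writing them on parallel tracks.

**Fact 2 (Blumensath and Grädel [2], Khoussainov and Nerode [9]).** *A relation which is first-order definable from automatic relations is automatic, and an automaton for it can be computed from the definition.*

A *text* for $L$ is an infinite sequence over $L\cup\{\Box\}$ in which every element of $L$ occurs; here $\Box$ is a pause symbol. The text is *fat* iff every element of $L$ occurs infinitely often. We write $T[n]$ for the first $n$ entries of $T$. A *hypothesis space* for $\mathcal L$ is an automatic indexing $\{H_\alpha:\alpha\in J\}$ of a superclass of $\mathcal L$. It is *class preserving* iff it is an indexing of $\mathcal L$.

**Definition 3 (see [8]).** A *learner with long-term memory* has states $(\alpha,\mu)$, where $\alpha\in J\cup\{?\}$ is the conjecture and the string $\mu$ is the memory. It starts in $(?,\varepsilon)$ and is given by a function which maps a state and a datum to the next state. It is *automatic* iff this function is automatic. It is *iterative* iff the memory is always empty. It is a *one-bit learner* iff the memory takes at most two values, which we write as $0$ (the initial value) and $1$.

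Thus, as in [8], the learner can read its previous conjecture, and the conjecture is not counted as memory.

**Definition 4.** (a) [6] A learner **Ex**-*learns $L$ from fat texts* iff, on every fat text for $L$, its conjectures converge to an index of $L$.

(b) [17] A learner **Part**-*learns $L$ from fat texts* iff, on every fat text for $L$, exactly one index is conjectured infinitely often and this is an index of $L$.

(c) [1] A learner is *conservative* iff it never abandons a conjecture $\alpha\in J$ while all data seen belong to $H_\alpha$.

A learner learns a class iff it learns each member. A *tell-tale set* of $L$ in $\mathcal L$ is a finite $D\subseteq L$ such that no $L'\in\mathcal L$ satisfies $D\subseteq L'\subset L$. The class satisfies the *tell-tale condition* iff each member has such a set.

**Fact 5 (based on Angluin [1]).** *A class which is* **Ex**-*learnable from texts by any learner, recursive or not, satisfies the tell-tale condition.*

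The same holds for fat texts, since an unrestricted learner can turn a text $T$ into the fat text $T[1]\,T[2]\,T[3]\cdots$.

**Remark 6.** Let $\{H_\alpha:\alpha\in J\}$ be a hypothesis space for an automatic class $\mathcal L$. By Fact 2, the length-lexicographically least indices of the members of $\mathcal L$ form a regular set. They give a one-one automatic indexing of $\mathcal L$. Hence a positive result for all one-one automatic indexings of $\mathcal L$ holds for all hypothesis spaces.

Our learners move on the following tree.

**Definition 7.** Let $\mathcal L=\{L_\alpha:\alpha\in I\}$ be a one-one automatic indexing.

(a) A *node* is a finite prefix of $\mathrm{CF}_L$ for some $L\in\mathcal L$. A *branch* is an infinite binary string all of whose finite prefixes are nodes.

(b) For a node $u$, let $\mathcal L_u=\{L\in\mathcal L:u\sqsubseteq\mathrm{CF}_L\}$ and $\mathrm{wd}(u)=z_{|u|}$.

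(c) A node $u$ is a *fork* iff both $u0$ and $u1$ are nodes.

(d) A node $v$ is *left of* a node $w$ iff $u0\sqsubseteq v$ and $u1\sqsubseteq w$ for some $u$.

The members of $\mathcal L_{u1}$ contain $\mathrm{wd}(u)$ and those of $\mathcal L_{u0}$ do not. A branch need not be the characteristic function of a member of $\mathcal L$.

We code a node $u$ by the pair $(\alpha,\mathrm{wd}(u))$, where $\alpha$ is length-lexicographically least with $L_\alpha\in\mathcal L_u$. Agreement of $L_\alpha$ and $L_\beta$ on all words before a given word is first-order definable. Hence the set of codes is regular, and the relations $u\sqsubseteq v$, $v=u0$, $v=u1$, $y=\mathrm{wd}(u)$ and $L_\alpha\in\mathcal L_u$ are automatic. When applying Fact 2, we may therefore quantify over nodes as well as over words and indices.

## 3. Learning with One Bit of Memory

Throughout this section, $\mathcal L=\{L_\alpha:\alpha\in I\}$ is a one-one automatic indexing.

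A *position* is either the root $\varepsilon$ or a node $u1$ where $u$ is a fork. For a position $v$, let $p_v$ be the lexicographically least branch through $v$. It exists because every node has a child. A node $u$ is a prefix of $p_v$ iff either $u\sqsubseteq v$, or $v\sqsubseteq u$ and no extension of $v$ is left of $u$. So the relation $u\sqsubseteq p_v$ is automatic.

Beyond $v$, the branch $p_v$ takes $0$ at every fork. Therefore
$$u1\sqsubseteq p_v\iff u1\sqsubseteq v\qquad\text{for every fork }u.\tag{1}$$
In particular, $v$ is the longest position on $p_v$, and distinct positions have distinct branches. Conversely, if a branch contains only finitely many positions and $v$ is the last of them, then the branch is $p_v$.

The *evidence* of a position $v$ is the finite set
$$E(v)=\{\mathrm{wd}(u):u\text{ is a fork and }u1\sqsubseteq v\}.$$
The learner will move to $v$ only after it has seen all of $E(v)$.

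Call $v$ *settled* iff $p_v=\mathrm{CF}_{L_\alpha}$ for some $\alpha\in I$, and *open* otherwise. A settled position can be remembered by conjecturing this $\alpha$. The next two propositions provide names for the open positions.

We order $I$ length-lexicographically, with one exception: if the root is settled, the index $\iota$ with $\mathrm{CF}_{L_\iota}=p_\varepsilon$ is moved to the front. This order is automatic and each index has finitely many predecessors. Let $m(u)$ be the least index, in this order, of a member of $\mathcal L_u$.

**Proposition 8.** *For a fork $u$, let $c(u)=\max\{m(u0),m(u1)\}$. Then $c$ is automatic and one-one, $L_{c(u)}\in\mathcal L_u$, and the least index of $I$ is not in the range of $c$.*

**Proof.** The function $c$ is first-order definable. Let $\alpha=c(u)=m(ui)$, where $i\in\{0,1\}$. Then $ui\sqsubseteq\mathrm{CF}_{L_\alpha}$. As $m(u0)\ne m(u1)$, the index $m(u)$ is strictly below $\alpha$. On the other hand, $m(w)=\alpha$ whenever $ui\sqsubseteq w\sqsubseteq\mathrm{CF}_{L_\alpha}$. Thus $u$ is the longest prefix of $\mathrm{CF}_{L_\alpha}$ on which $m$ differs from $\alpha$, and so $\alpha$ determines $u$. ∎

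**Proposition 9.** *There is an automatic one-one function $f$ from the open positions other than $\varepsilon$ into $I$ such that $E(v)\not\subseteq L_{f(v)}$ for every $v$ in its domain.*

**Proof.** Call a fork $u$ *heavy* iff $\mathcal L_{u0}$ has at least two members. For a heavy fork $u$, let $u^+$ be the shortest fork with $u0\sqsubseteq u^+$. The map $u\mapsto u^+$ is one-one, since $u$ is the longest fork which is a proper prefix of $u^+$.

For a position $v$, let $h(v)$ be the longest heavy fork $u$ with $u1\sqsubseteq v$. Put $h(v)=\bot$ if there is none.

We first show that $h$ is one-one on the open positions. Let $v\neq v'$ be open. Their branches differ, so by symmetry we may assume that $u0\sqsubseteq p_v$ and $u1\sqsubseteq p_{v'}$ for some fork $u$. If $\mathcal L_{u0}$ had a single member $L$, then $\mathrm{CF}_L$ would be the only branch through $u0$, and $v$ would be settled. So $u$ is heavy. By (1), $u1\sqsubseteq v'$. Hence $h(v')\neq\bot$ and $u1\sqsubseteq h(v')1$. As $u1\not\sqsubseteq v$, it follows that $h(v)\neq h(v')$.

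Now let $v\neq\varepsilon$ be open.

- If $h(v)=u\neq\bot$, let $f(v)=c(u^+)$. Then $L_{f(v)}\in\mathcal L_{u0}$, and so $\mathrm{wd}(u)\in E(v)-L_{f(v)}$.
- If $h(v)=\bot$, then the root is settled, because $h(\varepsilon)=\bot$ as well. Let $f(v)=\iota$. The branch $p_\varepsilon$ is the least of all branches and differs from $p_v$, so $u0\sqsubseteq p_\varepsilon$ and $u1\sqsubseteq p_v$ for some fork $u$. By (1), $\mathrm{wd}(u)\in E(v)-L_\iota$.

The second case applies to at most one position, and $\iota$ is not in the range of $c$. In the first case, $f$ is a composition of one-one maps. Thus $f$ is one-one. It is automatic by Fact 2. ∎

We can now prove the main result.

**Theorem 10.** *For every one-one automatic indexing $\mathcal L=\{L_\alpha:\alpha\in I\}$, there is a conservative automatic one-bit learner which uses this indexing as its hypothesis space and* **Ex**-*learns from fat texts every member of $\mathcal L$ that has a tell-tale set in $\mathcal L$. The length of its conjecture exceeds that of the longest datum seen by at most a constant.*

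**Proof.** Suppose that $\mathrm{CF}_{L_\alpha}$ contains infinitely many positions. Let $t(\alpha)$ be the shortest position $v\neq\varepsilon$, if there is one, such that

- $m(v)=\alpha$, and
- no member of $\mathcal L_v$ is a proper subset of $L_\alpha$.

For all other $\alpha$, the value $t(\alpha)$ is undefined. The first condition holds for all sufficiently long prefixes $v$ of $\mathrm{CF}_{L_\alpha}$. If $L_\alpha$ has a tell-tale set, then so does the second, and $t(\alpha)$ is defined. The partial function $t$ is one-one, since $m(t(\alpha))=\alpha$.

*States.* Each position $v$ has a *waiting state*
$$W(v)=\begin{cases}(\alpha,0)&\text{if }p_v=\mathrm{CF}_{L_\alpha},\\ (f(v),1)&\text{if }v\text{ is open and }v\neq\varepsilon,\\ (?,0)&\text{if }v\text{ is open and }v=\varepsilon.\end{cases}$$
We say that $W(v)$ is *located at* $v$. In addition, for each $\alpha$ in the domain of $t$ there is a *trial state* $(\alpha,0)$, located at $t(\alpha)$.

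All these states are distinct. For the states with bit $1$, this is Proposition 9. Distinct settled positions have distinct branches. Finally, $\mathrm{CF}_{L_\alpha}$ contains finitely many positions if $(\alpha,0)$ is a waiting state, and infinitely many if it is a trial state. Hence a state determines both its kind and its location.

Let $A(v)$ be the trial state located at $v$ if there is one, and let $A(v)=W(v)$ otherwise.

*Updates.* In a state located at $v$, on the datum $y$, the learner uses the first rule which applies.

1. If $y=\Box$, or if the state is a trial state $(\alpha,0)$ and $y\in L_\alpha$, keep the state.
2. If there is a fork $u$ with $u0\sqsubseteq p_v$ and $\mathrm{wd}(u)=y$, go to $A(u1)$.
3. Otherwise, go to $W(v)$.

The fork in rule 2 is unique, as $y$ determines its length. The initial state $(?,0)$ is given the same successor states as $W(\varepsilon)$, so we may regard the learner as starting in $W(\varepsilon)=A(\varepsilon)$. All other pairs are unreachable and are left unchanged. Every part of this definition is first-order, so the learner is automatic.

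*Conservativeness and length of conjectures.* Whenever the learner is located at $v$, it has seen all of $E(v)$. Indeed, $E(\varepsilon)=\emptyset$, and in rule 2 we have $E(u1)\subseteq E(v)\cup\{y\}$ by (1).

So, by Proposition 9, the conjecture in a state $(\alpha,1)$ has already been refuted by the data. A state $(\alpha,0)$ with $\alpha\in I$ is not changed by any $y\in L_\alpha\cup\{\Box\}$. For a trial state this is rule 1. For a waiting state we have $p_v=\mathrm{CF}_{L_\alpha}$, so rule 2 requires $y\notin L_\alpha$, and rule 3 keeps the state. Thus the learner is conservative.

Next, relate a word $y$ to the states located at positions $u1$ with $\mathrm{wd}(u)=y$. This relation is automatic and relates each $y$ to finitely many states. By the pumping lemma, these states are longer than $y$ by at most a constant. As $y\in E(u1)$, the bound on the conjectures follows.

*Convergence.* Let $L=L_\gamma$ have a tell-tale set, and fix a fat text for $L$. Let $\varepsilon=v_0\sqsubset v_1\sqsubset\cdots$ be the finite or infinite list of positions on $\mathrm{CF}_L$. The definition of $t$ gives:
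$$\text{if }t(\alpha)=v_i\text{ and }\alpha\neq\gamma,\text{ then }L\not\subseteq L_\alpha.\tag{2}$$
Since the text is fat, the learner cannot remain in such a trial state forever.

**Claim 11.** *Suppose that the learner is in the state $A(v_i)$, that this is not a trial state with conjecture $\gamma$, and that $v_{i+1}$ exists. Then the learner later enters $A(v_{i+1})$.*

**Proof of Claim.** Write $v_{i+1}=u1$ and let $y=\mathrm{wd}(u)$, so that $y\in L$. There is no position strictly between $v_i$ and $v_{i+1}$, and hence $u0\sqsubseteq p_{v_i}$. Assume that the learner does not later enter $A(u1)$.

Consider an application of rule 2, with a fork $u'$, at a location $v$ satisfying $u0\sqsubseteq p_v$. Both $u$ and $u'$ lie on $p_v$. If $u'\sqsubset u$, then $u'0\sqsubseteq u\sqsubseteq\mathrm{CF}_L$, which is impossible because the datum $\mathrm{wd}(u')$ belongs to $L$. The case $u'=u$ is excluded by assumption. So $u0\sqsubseteq u'$, and the new location extends $u0$. By induction, every later location $v$ satisfies $u0\sqsubseteq p_v$, and rule 2 leads only to extensions of $u0$.

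If $A(v_i)$ is a trial state, then the learner leaves it by (2) and never returns to it. So from some time on, each state is either a waiting state or a trial state located at an extension of $u0$. In the second case the conjectured language does not contain $y$. At the next occurrence of $y$, rule 1 therefore does not apply, and rule 2 leads to $A(u1)$. This contradiction proves the claim.

If the list $v_0,v_1,\ldots$ is infinite, then it contains $t(\gamma)$. By Claim 11 the learner reaches the trial state $(\gamma,0)$, where it stays.

If the list ends with $v_k$, then $p_{v_k}=\mathrm{CF}_L$ and $t(\gamma)$ is undefined. By Claim 11 the learner reaches $A(v_k)$. At the location $v_k$, rule 2 applies to no datum from $L$. If $A(v_k)$ is a trial state, then by (2) it is eventually left through rule 3. In either case the learner reaches $W(v_k)=(\gamma,0)$ and stays there. ∎

**Corollary 12.** *The following are equivalent for an automatic class $\mathcal L$.*

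(a) *$\mathcal L$ satisfies the tell-tale condition.*

(b) *For every hypothesis space for $\mathcal L$, some conservative automatic one-bit learner* **Ex**-*learns $\mathcal L$ from fat texts using that space.*

(c) *Some conservative automatic iterative learner* **Ex**-*learns $\mathcal L$ from fat texts using a class preserving hypothesis space with exactly two indices for each language.*

**Proof.** Both (b) and (c) imply (a) by Fact 5. Assume (a). Then (b) follows from Theorem 10 and Remark 6. For (c), let $H_{\alpha,b}=L_\alpha$ for $\alpha\in I$ and $b\in\{0,1\}$. Use the states of the above learner as conjectures, writing $?$ for $(?,0)$. The proof of Theorem 10 shows that the whole state converges, and that a state $(\alpha,b)$ changes only after a datum outside $L_\alpha$ has appeared. ∎

**Remark 13.** Automata were used only to obtain an automatic learner and to bound the length of its conjectures. For an arbitrary countable class with a one-one numbering, the same definitions give a one-bit learner, which in general is not recursive.

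The next two observations show that the constant bound extends neither to arbitrary texts nor to partial learning.

**Remark 14.** On arbitrary texts, no fixed number of bits suffices even for finite classes. Let $X$ have $k$ elements, and consider a one-one indexing of the class consisting of $X$ and the sets $X-\{x\}$ for $x\in X$. Let $A,B\subseteq X$ and $x\in A-B$. Appending a text for $X-\{x\}$ to listings of $A$ and of $B$ gives texts for different members of the class. So the two listings must lead to different states. A learner therefore needs $2^k$ states, but it has only $k+2$ conjectures, including $?$.

By [8, Theorem 35], every automatic class is **Part**-learnable from fat texts with memory bounded by the longest datum. The following proposition shows that this memory cannot be made constant, or even bounded by the size of the conjecture.

**Proposition 15.** *Suppose that $\mathcal L$ is* **Part**-*learnt from fat texts by a learner for which each conjecture occurs with only finitely many memory values. Then $\mathcal L$ satisfies the tell-tale condition.*

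**Proof.** On a fat text $T$ for $L\in\mathcal L$, some state $(\alpha,\mu)$, with $\alpha$ an index of $L$, is visited infinitely often. Suppose that an index $\beta\ne\alpha$ is output on a segment $\tau$ of $T$ between two visits. Insert a copy of $\tau$ into $T$ at each visit. This gives a fat text for $L$ on which both $\alpha$ and $\beta$ are output infinitely often, a contradiction. So almost all outputs on $T$ are $\alpha$ or $?$. Replacing each $?$ by the most recent index gives an **Ex**-learner from fat texts, and Fact 5 applies. ∎

## 4. Learning without Memory

The learner of Theorem 10 may use an index both as a candidate for the target and as the name of an open position. The bit distinguishes these uses. Without the bit, each index has to be given a single place in the search. We show that this is possible whenever there are enough minimal languages.

**Theorem 16.** *Let $\mathcal L$ be an automatic class which satisfies the tell-tale condition. Suppose that every infinite chain $L_0\supset L_1\supset\cdots$ in $\mathcal L$ has empty intersection. Then, for every hypothesis space for $\mathcal L$, some conservative automatic iterative learner* **Ex**-*learns $\mathcal L$ from fat texts using that space.*

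**Proof.** By Remark 6 we may work with a one-one automatic indexing $\{L_\alpha:\alpha\in I\}$ of $\mathcal L$.

Call a node *positive* iff it contains a $1$. If $w$ is positive, then the members of $\mathcal L_w$ have a common element. Hence each non-empty subclass of $\mathcal L_w$ has a member which is minimal under inclusion. Let $a(w)$ be the least index of a minimal member of $\mathcal L_w$. If $\mathcal L_w$ has at least two members, let $b(w)$ be the least index of a minimal member of $\mathcal L_w-\{L_{a(w)}\}$. Let $S(w)$ be the set of these one or two indices. Then
$$\text{if }\alpha\in S(w),\ L_\beta\in\mathcal L_w\text{ and }L_\beta\subset L_\alpha,\text{ then }\beta=a(w).\tag{3}$$

For $L_\alpha\neq\emptyset$, the *home* of $\alpha$ is the shortest positive node $w$ with $\alpha\in S(w)$. It exists because, by the tell-tale condition, $a(w)=\alpha$ for all sufficiently long prefixes $w$ of $\mathrm{CF}_{L_\alpha}$. The indices with home $w$ are the *residents* of $w$. There are at most two, and if there are two we list $a(w)$ first. A node is *occupied* iff it has a resident.

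For a positive node $x$, let $N(x)$ be the set of $\sqsubseteq$-minimal elements among the occupied nodes $w$ with $x\sqsubseteq w$.

**Claim 17.** *$N(x)$ is finite.*

**Proof of Claim.** Otherwise, by König's lemma, there is a branch $p$ through $x$ such that each prefix of $p$ has infinitely many extensions in $N(x)$. Consider the nodes $w$ with $x\sqsubseteq w\sqsubseteq p$. None of them is occupied, by the minimality of the elements of $N(x)$. For each of them $\mathcal L_w$ is infinite, so $S(w)$ has two elements. The homes of these two indices are prefixes of $w$, and hence proper prefixes of $x$.

Only finitely many indices have such a home, and at most one of them denotes a language with characteristic function $p$. For sufficiently long $w\sqsubseteq p$, at most one of them therefore denotes a member of $\mathcal L_w$. This contradiction proves the claim.

Let $n(x)$ be the first resident of the leftmost node in $N(x)$. It is undefined if $x$ is not a node or $N(x)$ is empty.

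We now define the learner $\mathbf P$. Let $e$ be the index of $\emptyset$ if $\emptyset\in\mathcal L$, and let $e={?}$ otherwise. Put $\mathbf P(e,z_k)=n(0^k1)$ if this is defined, and $\mathbf P(e,y)=e$ in all other cases. Let $\mathbf P(?,y)=\mathbf P(e,y)$. If $\alpha$ has the home $v$, then $\mathbf P(\alpha,y)$ is given by the first rule which applies.

1. If $y\in L_\alpha\cup\{\Box\}$, output $\alpha$.
2. If there is a node $u$ such that $u0\sqsubseteq v$, $\mathrm{wd}(u)=y$ and $n(u1)$ is defined, output $n(u1)$.
3. If $\alpha$ is the first of two residents of $v$, output the second.
4. Otherwise, output the first of $n(v0)$, $n(v1)$, $\alpha$ which is defined.

The learner is automatic by Fact 2. It is conservative, since it abandons an index only on a datum outside the corresponding language. It learns $\emptyset$ if $\emptyset\in\mathcal L$. Now fix a fat text for $L=L_\gamma\neq\emptyset$, and let $w$ be the home of $\gamma$. By rule 1 it suffices to show that $\gamma$ is output at some time.

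**Claim 18.** *Let $u1\sqsubseteq w$. If the current conjecture has a home extending $u0$, then $\mathbf P$ later outputs $n(u1)$.*

**Proof of Claim.** The value $n(u1)$ is defined, because $w$ is occupied. Consider a step from a conjecture whose home extends $u0$. Rules 1, 3 and 4 lead to a conjecture with the same property. Rule 2 cannot be applied with a node $u'\sqsubset u$, since then $u'0\sqsubseteq\mathrm{CF}_L$ and $\mathrm{wd}(u')\notin L$. If it is applied with a node extending $u0$, the property is again preserved.

So, until rule 2 is applied with $u$ itself, all conjectured languages omit the word $\mathrm{wd}(u)\in L$. Rule 2 is therefore applied with $u$ at the next occurrence of this word. This proves the claim.

**Claim 19.** *Let $x\sqsubseteq w$ be positive. If $\mathbf P$ outputs $n(x)$, then it outputs $\gamma$ at that time or later.*

**Proof of Claim.** We use downward induction on the length of $x$. Let $v$ be the home of $n(x)$, so that $x\sqsubseteq v$.

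Suppose first that $v\not\sqsubseteq w$. The set $N(x)$ contains a prefix of $w$, and $v$ is its leftmost element. Hence there is a node $u$ with $x\sqsubseteq u$, $u0\sqsubseteq v$ and $u1\sqsubseteq w$. By Claim 18 the learner reaches $n(u1)$, and the induction hypothesis applies.

Now suppose that $v\sqsubseteq w$. If $\gamma$ is the first resident of $v$, we are done. Otherwise $\gamma\neq a(v)$, because $\gamma=a(v)$ would imply that $w=v$ and that $\gamma$ is listed first. By (3), each resident $\alpha\ne\gamma$ of $v$ then satisfies $L\not\subseteq L_\alpha$. Rule 2 never applies at the home $v$, since $v\sqsubseteq\mathrm{CF}_L$.

If $v=w$, then rule 3 eventually leads to $\gamma$. If $v\sqsubset w$, let $i\in\{0,1\}$ satisfy $vi\sqsubseteq w$. The learner passes through the residents of $v$ and then applies rule 4. This leads to $n(vi)$, unless $i=1$ and $n(v0)$ is defined. In that case it leads to $n(v0)$, and from there to $n(v1)$ by Claim 18. The induction hypothesis for $vi$ completes the proof of the claim.

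Finally, let $z_k$ be the least element of $L$. Then $0^k1\sqsubseteq w$. At the latest on the first occurrence of $z_k$, the learner moves from $?$ or $e$ to $n(0^j1)$ for some $j\ge k$. If $j>k$, then the home of this index extends $0^k0$, and the learner reaches $n(0^k1)$ by Claim 18. So in either case it outputs $n(0^k1)$, and Claim 19 completes the proof. ∎

Recall that a class has *finite thickness* iff each word belongs to only finitely many members. Such classes satisfy the tell-tale condition [1].

**Corollary 20.** *The conclusion of Theorem 16 holds for every automatic class of finite thickness. It also holds for every automatic class which satisfies the tell-tale condition and is well-founded under inclusion.*

## 5. Deciding Whether the Bit Is Needed

The class in [8, Theorem 31] consists of two chains, and an iterative learner cannot pass from one to the other without overgeneralising. We adapt this idea to infinitely many chains and let an automatic function prescribe the passages between them.

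Let $V$ be an infinite regular set and let $s:V\to V$ be total, automatic, one-one and without fixed points. Natural numbers are written in unary. The class $\mathcal L(s)$ consists of the languages
$$L_{v,m}=(V\times\mathbb N)-\bigl(\{(s(v),j):j\in\mathbb N\}\cup\{(v,j):j<m\}\bigr),\qquad v\in V,\ m\in\mathbb N.$$
This indexing is automatic. Comparing complements and using that $s$ is one-one, we see that $L_{v,m}\subseteq L_{v',m'}$ iff $v=v'$ and $m\geq m'$. So the indexing is one-one, the class is a disjoint union of descending chains, and $\{(v,m)\}$ is a tell-tale set of $L_{v,m}$.

**Theorem 21.** *The following are equivalent.*

(a) *There is an $r\in V$ with $V=\{s^n(r):n\in\mathbb N\}$.*

(b) *Some automatic iterative learner* **Ex**-*learns $\mathcal L(s)$ from fat texts using a one-one class preserving hypothesis space.*

(c) *Some iterative learner, not necessarily recursive, does so.*

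**Proof.** (a) ⇒ (b). Use the given indexing and let

- $\mathbf P(?,(r,j))=(r,j)$,
- $\mathbf P((v,m),(s(v),j))=(s(v),j)$,
- $\mathbf P((v,m),(v,j))=(v,j)$ if $j<m$.

In all other cases $\mathbf P$ keeps its conjecture. The elements $r_n=s^n(r)$ are distinct, because $V$ is infinite. The language $L_{r_k,m}$ contains all $(r_i,j)$ with $i<k$, contains $(r_k,j)$ iff $j\geq m$, and contains no $(r_{k+1},j)$. On a fat text for this language, the first component of the conjecture therefore runs through $r_0,\ldots,r_k$ and stays at $r_k$. The second component then converges to $m$.

(b) ⇒ (c) is immediate.

(c) ⇒ (a). After renaming indices, we may assume that the learner $\mathbf P$ uses the given indexing. It has the following two properties.

(I) If $y\in L_{w,m}$, then $\mathbf P((w,m),y)=(w,m)$. This holds because $\mathbf P$ converges to $(w,m)$ on a fat text for $L_{w,m}$.

(II) If $\mathbf P$ conjectures $(w,m)$ after a sequence $\sigma$ over $V\times\mathbb N$, then some datum in $\sigma$ has first component $w$ or $s(w)$. Otherwise $\sigma$ could be extended to a fat text for $L_{w,m+1}$ without pauses, on which $\mathbf P$ would keep the wrong conjecture $(w,m)$ by (I).

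There is a datum $x=(u,j)\in V\times\mathbb N$ with $\mathbf P(?,x)\neq{?}$. Let $r$ be the preimage of $u$ under $s$ if there is one, and let $r=u$ otherwise. Put $U=\{s^n(r):n\in\mathbb N\}$, so that $u\in U$. Suppose for a contradiction that $U\neq V$.

As $s$ is one-one, an element of $V-U$ can be mapped into $U$ only if it is mapped to $r$. So there is at most one such element. Let $v$ be this element if it exists, and any element of $V-U$ otherwise. We have $s(v)\neq u$, since a preimage of $u$ belongs to $U$. Thus $x\in L_{v,0}$. The choice of $v$ also gives, for all $w\in V$:
$$\text{if }w\text{ or }s(w)\text{ belongs to }U-\{s(v)\},\text{ then }w\in U.\tag{4}$$

Let $\sigma$ be a finite sequence over $L_{v,0}$ which starts with $x$ and on which $\mathbf P$ does not return to $?$. We show that all conjectures on $\sigma$ have their first component in $U$. As $\mathbf P$ is iterative, we may delete all data which do not change the conjecture. We then argue by induction that all remaining data and all conjectures have their first component in $U$.

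This holds for the first datum $x$. If it holds for all data read so far, then their first components lie in $U-\{s(v)\}$, because the data belong to $L_{v,0}$. By (II) and (4), the current conjecture $(w,m)$ satisfies $w\in U$. The next datum changes this conjecture, so by (I) it lies outside $L_{w,m}$. Its first component is therefore $w$ or $s(w)$, and both belong to $U$. This completes the induction.

Now take a fat text for $L_{v,0}$ without pauses, and insert $x$ whenever the current conjecture of $\mathbf P$ is $?$. Since $\mathbf P(?,x)\ne{?}$, no two insertions are consecutive, and the result is again a fat text for $L_{v,0}$. On this text every conjecture other than $?$ has its first component in $U$. So $\mathbf P$ never outputs $(v,0)$, a contradiction. ∎

For example, let $V=\{0\}^*$. The class $\mathcal L(s)$ needs the bit for $s(v)=v00$, but not for $s(v)=v0$. The second example also shows that the condition of Theorem 16 is not necessary.

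The next proof turns a computation into a one-one function by walking around the trees of its configuration graph. This device goes back to Sipser [19]; see also Lange, McKenzie and Tapp [12].

**Theorem 22.** *It is $\Pi^0_2$-hard to decide, given a one-one automatic indexing, whether the class is* **Ex**-*learnable from fat texts by an iterative learner using that indexing. This holds for automatic, recursive and arbitrary learners, and even for classes in which every language has a tell-tale set with one element.*

**Proof.** The set of Turing machines which halt on every input is $\Pi^0_2$-complete [18]. Given a deterministic one-tape machine $M$ with a halting state, we construct $V$ and $s$ such that condition (a) of Theorem 21 holds iff $M$ halts on every input.

Write the configurations of $M$ as words in the usual way. Then the step function $d\mapsto d'$ is automatic and $|d'|\leq|d|+1$. The initial configuration $d_n$ for the input $n$ has length $n+1$ and is an automatic function of $n$ in unary.

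Let $C$ be the regular set of tuples $(p,n,t,k,d)$, where $d$ is a configuration and $p,n,t,k$ are numbers with $n,t,k,|d|\leq p$. A tuple is *terminal* iff $d$ is a halting configuration. There are infinitely many terminal tuples. On the other tuples define the automatic function
$$\delta(p,n,t,k,d)=\begin{cases}(p+1,n,t,k-1,d')&\text{if }k>0,\\ (p+1,n,t+1,t+1,d_n)&\text{if }k=0.\end{cases}$$
Thus $\delta$ keeps restarting $M$ on the input $n$ with increasing time limits. If $M$ halts on $n$, then iterating $\delta$ from any tuple with second component $n$ leads to a terminal tuple. If $M$ does not halt on $n$, then iterating $\delta$ from $(n+1,n,0,0,d_n)$ does not. So $M$ halts on every input iff every tuple leads to a terminal one.

The *children* of $q\in C$ are its preimages under $\delta$. Each tuple has only finitely many descendants, because these have a smaller first component. Two tuples are *siblings* iff they are children of the same tuple or are both terminal. We order siblings length-lexicographically. Let $V=C\times\{0,1\}$ and define $s$ as follows.

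- $s(q,0)=(q',0)$ if $q'$ is the first child of $q$, and $s(q,0)=(q,1)$ if $q$ has no child.
- $s(q,1)=(q',0)$ if $q'$ is the next sibling of $q$, and $s(q,1)=(\delta(q),1)$ if $q$ has no next sibling.

Every terminal tuple has a next sibling, so $s$ is total. It has no fixed points, and by Fact 2 an automaton for it can be computed from $M$.

The only preimage of $(q,1)$ is $(q',1)$ for the last child $q'$ of $q$, or $(q,0)$ if there is no child. The only possible preimage of $(q,0)$ is $(q',1)$ for the previous sibling $q'$ of $q$, or $(\delta(q),0)$ if there is no previous sibling. Hence $s$ is one-one. Furthermore, $r=(q_0,0)$ has no preimage, where $q_0$ is the least terminal tuple. So condition (a) can hold only with this $r$.

The sequence $r,s(r),s^2(r),\ldots$ performs depth-first traversals of the finite trees rooted at the terminal tuples, one tree after another. It visits $(q,0)$ and $(q,1)$ for exactly those $q$ which lead to a terminal tuple. Thus it exhausts $V$ iff $M$ halts on every input. The theorem now follows from Theorem 21, whose positive direction uses the given indexing. ∎

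**Open Problem 23.** *Consider iterative learning of automatic classes from fat texts with one-one class preserving hypothesis spaces.*

(a) *Is the problem of Theorem 22 arithmetical?*

(b) *Is there a class which has a recursive learner of this kind but no automatic one?*

## 6. Conclusion

On fat texts, an automatic learner never needs more than its previous conjecture and one bit, whatever automatic hypothesis space is prescribed. The conjecture records how far a lexicographic search has advanced, and the bit marks the conjectures which are used only for this purpose. The power of iterative learners on fat texts has been studied in several settings [8, 14, 17]; for automatic classes, it is fully available with two indices per language. One index suffices unless some infinite descending chain has a common element. For a learnable automatic class with a one-one indexing, the least memory is thus either zero bits or one bit, and no algorithm can determine which.
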